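# The Critical Order of Fractional Graph-Laplacian Regularization over All Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace learning with finitely many labels degenerates on large data sets. On the usual $\varepsilon$-graph in dimension $d$, the two standard remedies need a $p$-Dirichlet energy with $p>d$ or a power $s>d/2$ of the graph Laplacian. We study these thresholds when the graph is arbitrary but fixed before the labels are placed. Well-posedness means that minimizers have continuous uniform limits for every placement of the labels. For any non-atomic distribution with compact connected support in Euclidean space and any $s>1$, we construct graphs on which order-$s$ learning is well-posed. If the support has topological dimension $d\ge2$, no graph works for $s\le1$ or for $1<p\le d$. On the torus of dimension $d\ge2$, with a density bounded above and below, we show that for $s>1$ the supremum of the achievable Hölder exponents of the limit minimizers is
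$$\min\Big\{1,\frac{d(s-1)}{1+s(d-2)}\Big\}.$$
For $s=2$ this exceeds $1/2$ in every dimension.

## 1 Introduction

A semi-supervised algorithm is useful on large data sets only if a few labels keep their influence as unlabelled points accumulate. Let $\Omega_n=\{x_i\}_{i=1}^n$ be an iid sample from a measure $\mu$ on $\Omega$, with empirical measure $\mu_n$ and edge weights $w_{ij}$. Laplace learning [21] minimizes
$$\mathcal J_n^{(p)}(u)=\frac1{2n}\sum_{i,j=1}^nw_{ij}|u(x_i)-u(x_j)|^p \tag{1}$$
with $p=2$, among functions that agree with the labels.

The usual choice is the $\varepsilon$-graph, $w_{ij}\propto\eta(|x_i-x_j|/\varepsilon_n)$. In dimension $d\ge2$ the minimizers then flatten, apart from spikes at the labels [13]. One can respond by increasing $p$, or by using a power of the graph Laplacian $\Delta_n$ [20]:
$$\mathcal E_n^{(s)}(u)=\langle u,\Delta_n^su\rangle_{L^2(\mu_n)}. \tag{2}$$
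On the $\varepsilon$-graph, the first method requires $p>d$ [15] and the second requires $s>d/2$ [6, 18]. Both are cases of the Sobolev condition $sp>d$, which suggests that they are imposed by the data.

The graph, however, is a modelling choice. We ask which $p$ and $s$ are needed when the weights are arbitrary, provided that they do not depend on where the labels lie. We use uniform convergence to a continuous function, as in the well-posed case of Weihs and Thorpe [18], and require it for every placement of the labels.

The two methods turn out to be very different. Theorem 3.2 concerns non-atomic distributions with compact connected support of dimension $d\ge2$. It shows that $p>d$ is necessary on every graph, whereas a suitable graph for (2) exists exactly when $s>1$. Thus the critical order does not depend on the dimension.

What a low order costs is regularity. On the torus, with a density bounded above and below, Theorem 3.3 finds the optimal Hölder exponent over all graphs. It also shows that $s>d/2$ is necessary on any graph whose limit minimizers are locally Lipschitz away from the labels. Finally, Theorem 3.4 shows that for labels at iid points, rather than arbitrary ones, our graphs make even Laplace learning converge to a continuous interpolant.

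The graphs discretize a product of one-dimensional diffusions with singular coefficients. The coefficients are chosen so that the Green function is large only where there is very little data. For the converse, we use minimizers on an arbitrary graph as Euclidean coordinates and average cutoff functions over translations. The two arguments give the same exponent.

Section 2 collects background and related works. Section 3 states the assumptions and results, and Section 4 contains the proofs.

## 2 Background

### 2.1 Uniform Convergence

Let $\Omega$ be compact and let the finite sets $\Omega_n$ increase to a dense subset. Functions $u_n:\Omega_n\to\mathbb R$ *converge uniformly* to $u\in C(\Omega)$ if $\max_{\Omega_n}|u_n-u|\to0$. We use the following form of the Arzelà–Ascoli theorem. If the $u_n$ are uniformly bounded, and $u_n(y_n)-u_n(y_n')\to0$ whenever $|y_n-y_n'|\to0$, then a subsequence converges uniformly.

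### 2.2 Semigroups, Networks and Dimension

We need three classical results.

**B.1** [16, Chapter III]. For a symmetric Markov semigroup $e^{-tL}$ and $1<q<\infty$, one has $\|Le^{-tL}\|_{L^q\to L^q}\le C_q/t$, where $C_q$ depends only on $q$.

**B.2** (Kron reduction, see [5]). Given a finite connected network and a subset of its vertices, there is a connected network on that subset with the following property. If a function is harmonic outside the subset, then on the subset its Laplacians in the two networks agree.

**B.3** [10, Theorem VI.2]. Let $\Omega$ be a compact metric space of topological dimension at least $d$. Then there are $F_0\in C(\Omega;\mathbb R^d)$ and a ball $B$ such that $F(\Omega)\supset B$ for every continuous $F$ uniformly close enough to $F_0$.

### 2.3 Related Works

The energy (2) was proposed by Zhou and Belkin [20], and its $\Gamma$-limit was found by Dunlop, Slepčev, Stuart and Thorpe [6]. Our starting point is [18]. On the torus, it proves uniform consistency for $s>\max\{5d/2+4,2d+9\}$ and a window of length scales. It also proves degeneracy of $L^2$-bounded minimizers when $n\varepsilon_n^{2s}\to\infty$, a regime that includes all $s\le d/2$. The corresponding theory for (1) is due to Slepčev and Thorpe [15], and Mercer and van Gennip [12] prove uniform first-order Sobolev inequalities. All of these works use weights given by a rescaled kernel.

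Reweighting is known to repair Laplace learning when the weights may depend on the labelled points [3, 14]. Poisson learning [2] changes the way in which the labels enter. Here the constraints are kept and the weights do not see the labels.

Our construction draws on analysis on fractals, in particular time changes by self-similar measures [1, 11] and products of diffusions [17]. The estimates of Lemma 4.2 are of a type familiar there, and we prove the discrete version that we need. The extrapolation step in Proposition 4.5 is Coulhon's [4].

The obstruction at $s=1$ is a discrete counterpart of the one-dimensionality of resistance spaces conjectured by Hinz and Teplyaev [9, Remark 5.2]. Hino [8] and Eriksson-Bique and Murugan [7] use finite-energy maps into Euclidean space to bound martingale dimension, and [7] combines this with Hölder regularity.

## 3 Main Results

### 3.1 Notation and Setting

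A *graph sequence* assigns to each $n$ symmetric nonnegative weights $w_{ij}$ that make $\Omega_n$ connected. Its Laplacian is $\Delta_nu(x_i)=\sum_jw_{ij}(u(x_i)-u(x_j))$, so that $\mathcal E_n^{(1)}=\mathcal J_n^{(2)}$. We write $\|\cdot\|_q$ for the norm of $L^q(\mu_n)$.

A *labelling* consists of numbers $\ell_1,\dots,\ell_N$ and vertices $z_{n,1},\dots,z_{n,N}\in\Omega_n$ that converge to distinct points $z_1,\dots,z_N$. For $s>0$, $p>1$ and large $n$, each of (1) and (2) has a unique minimizer $u_n$ subject to $u_n(z_{n,i})=\ell_i$.

**Definition 3.1.** An energy is *well-posed* on a graph sequence if, for every labelling, every subsequence of $(u_n)$ has a further subsequence that converges uniformly to a continuous function. Such functions are called *limit minimizers*.

The energy is *consistent* if there is a quadratic functional on a subspace of $C(\Omega)$ with the following property. For every labelling it has a unique minimizer $u$ subject to $u(z_i)=\ell_i$, and $u_n\to u$ uniformly.

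Consistency implies well-posedness.

### 3.2 Assumptions

We work under one of two assumptions on the space and the measure.

**S.1** The probability measure $\mu$ has compact connected support $\Omega\subset\mathbb R^m$, of topological dimension $d$. Its coordinate marginals have no atoms.

**S.2** The space is $\Omega=\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and $\mu$ has a density bounded above and below by positive constants.

Every non-atomic measure satisfies the condition on marginals after almost any rotation. Indeed, the difference of two independent samples almost surely has no zero coordinate in a random frame.

For the data we assume:

**D.1** The points $x_1,x_2,\dots$ are iid with law $\mu$.

### 3.3 Main Results

**Theorem 3.2.** *The critical order.* Assume S.1 and D.1. Almost surely:

1. For every $s>1$, the energy $\mathcal E_n^{(s)}$ is consistent on a graph sequence computed only from $s$, $m$ and the coordinatewise ranks of the sample.
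2. If $d\ge2$ and $0<s\le1$, then $\mathcal E_n^{(s)}$ is not well-posed on any graph sequence.
3. If $1<p\le d$, then $\mathcal J_n^{(p)}$ is not well-posed on any graph sequence.

**Theorem 3.3.** *Optimal regularity.* Assume S.2 and D.1, let $s>1$, and put
$$\alpha^*=\min\Big\{1,\frac{d(s-1)}{1+s(d-2)}\Big\}.$$

1. For every $0<\alpha<\alpha^*$ there is a graph construction, independent of the density, such that almost surely the edge lengths tend to zero, $\mathcal E_n^{(s)}$ is consistent, and all limit minimizers lie in $C^{0,\alpha}(\Omega)$.
2. Almost surely, if $\mathcal E_n^{(s)}$ is well-posed on a graph sequence and all limit minimizers lie in $C^{0,\alpha}(\Omega)$, with $0<\alpha\le1$, then $\alpha\le\alpha^*$.
3. Almost surely, if $\mathcal E_n^{(s)}$ is well-posed on a graph sequence and all limit minimizers are locally Lipschitz away from their labelled points, then $s>d/2$.

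In [18] the labels sit at $x_1,\dots,x_N$. For this placement, order one already suffices.

**Theorem 3.4.** *Laplace learning with randomly placed labels.* Assume S.1 and D.1. There is a graph sequence, computed only from $m$ and the coordinatewise ranks, with the following almost sure property. For all $N$ and $\ell_1,\dots,\ell_N$, the minimizers of $\mathcal E_n^{(1)}$ subject to $u_n(x_i)=\ell_i$, $i\le N$, converge uniformly to a continuous function that attains the labels.

The weights in Theorem 3.4 do not depend on the order of the sample, so they cannot identify the labelled points.

**Remark 3.5.** *Comparison with the Sobolev exponent.* For $d/2<s<(d+1)/2$, the Green function of $(-\Delta)^s$ has Hölder exponent $2s-d$. This equals $\alpha^*$ when $d=2$ and is strictly smaller when $d\ge3$. In every dimension $\alpha^*>1-1/s$.

**Remark 3.6.** *Scope.* Our graphs are designed to locate the thresholds. Their constants deteriorate quickly with the dimension, and their continuum limit is not the weighted Laplacian of [18]. Theorem 3.3 concerns the inner product of $L^2(\mu_n)$ used in (2). We do not decide whether $\alpha^*$ itself is attained.

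## 4 Proofs

We construct the graphs, estimate their Green functions and prove convergence. We then turn to arbitrary graphs, and assemble the theorems in Section 4.7.

We work on the almost sure event that the $x_i$ are distinct and $\mu_n\to\mu$ weakly. Constants $C,c>0$ may depend on the fixed parameters, including $M$ below, but never on $n$, $K$, $k$ or $t$.

### 4.1 Construction of the Graphs

Fix $\beta\in(0,1)$ and an even integer $M\ge4$ with $M^{1-1/\beta}\le1/2$. Put $\sigma=M^{-1/\beta}$ and $\tau=(2M^2+2)^{-1}$. Divide $\mathbb T=[0,1)$ into $M+1$ half-open intervals. Call the middle one *heavy* and the others *light*, and give them the following proportions.

| | length | mass $\nu$ | resistance $r$ |
|---|---|---|---|
| light | $\sigma$ | $1/(2M)$ | $M/(M^2+1)$ |
| heavy | $1-M\sigma$ | $1/2$ | $1/(M^2+1)$ |

Repeating the division inside each interval defines intervals of every *level* $k\ge0$, and non-atomic probability measures $\nu$ and $r$. A level-$k$ interval satisfies
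$$\nu(I)r(I)=\tau^k,\qquad r(I)\le|I|^\beta,\qquad\sigma^k\le|I|\le(1-M\sigma)^k. \tag{3}$$

**Lemma 4.1.** *Comparison of intervals.* Let $I,J$ be level-$k$ intervals that are $j$ steps apart in the cyclic order. Then $\nu(I)\le C(1+j)\nu(J)$, and likewise for $r$. Every interval $S\subset I$ satisfies $r(S)\le Cr(I)M^k|S|^\beta$.

*Proof.* The addresses of two adjacent intervals agree before some position and are light after it. Their numbers of heavy letters therefore differ by at most one. Let $i\ge0$ be minimal with $(M+1)^i\ge j$. The level-$(k-i)$ ancestors of $I$ and $J$ are equal or adjacent, so $\nu(I)/\nu(J)\le M^{i+1}\le C(1+j)$. The claim for $r$ follows from (3).

For the last assertion, first take $k=0$. The maximal intervals of the construction with length at most $|S|$ have length greater than $\sigma|S|$. At most $C$ of them meet $S$, and each has resistance at most $|S|^\beta$. For general $k$, self-similarity gives $r(S)\le Cr(I)(|S|/|I|)^\beta$, and $|I|^{-\beta}\le M^k$. ∎

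**The cycle.** For $K\ge1$, let $V_K$ be the set of midpoints of the level-$K$ intervals. Give each $x\in V_K$ the mass $\nu(x)$ of its interval. For consecutive vertices, let $r(x,x')$ be the $r$-measure of the arc between them. Define
$$A_Ku(x)=\frac1{\nu(x)}\sum_{x'\sim x}\frac{u(x)-u(x')}{r(x,x')},\qquad\mathcal D(u)=\langle u,A_Ku\rangle_{L^2(\nu)}.$$
Let $h_t^K$ be the symmetric kernel of $e^{-tA_K}$ with respect to $\nu$. We extend it to $\mathbb T\times\mathbb T$ as a step function.

**The grid.** A level-$k$ *cell* is a product $Q=I_1\times\dots\times I_m\subset\mathbb T^m$ of level-$k$ intervals, and $\nu(Q)=\prod_l\nu(I_l)$. If the centres $x,x'$ of two level-$K$ cells differ by one step in coordinate $i$ alone, join the cells with conductance
$$\kappa(Q,Q')=r(x^i,x'^i)^{-1}\prod_{l\ne i}\nu(I_l).$$
This network has heat kernel and Green function
$$H_t^K(x,y)=\prod_{i=1}^mh_t^K(x^i,y^i),\qquad\Gamma_K=\int_0^\infty(H_t^K-1)\,dt.$$
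Thus, if $\sum_Q\xi(Q)=0$, the function $U=\sum_Q\Gamma_K(\cdot,Q)\xi(Q)$ solves
$$\sum_{Q'}\kappa(Q,Q')(U(Q)-U(Q'))=\xi(Q).$$

**The graph on the sample.** Let $K_n$ be the largest integer with $\sigma^{mK_n}\ge n^{-1/4}$. Given maps $\Phi_n:\Omega\to\mathbb T^m$, put $n_Q=\#\{i\le n:\Phi_n(x_i)\in Q\}$. We will choose these maps so that, for some $\theta\in(0,1]$:

**E.** The maps $\Phi_n$ converge uniformly to a continuous injection $\Phi$. For large $n$, every cell of level at most $K_n$ satisfies $n_Q/n\le C|Q|^\theta$.

Let $\hat\kappa$ be the Kron reduction of the level-$K_n$ grid to the occupied cells. For $\Phi_n(x_i)\in Q$ and $\Phi_n(x_j)\in Q'$, set
$$w_{ij}=\frac{n\,\hat\kappa(Q,Q')}{n_Qn_{Q'}}\quad\text{if }Q\ne Q',\qquad w_{ij}=\frac{n^2}{n_Q}\quad\text{if }Q=Q'. \tag{4}$$

A *cell function* is a function on $\Omega_n$ that is constant on each $\Phi_n^{-1}(Q)$. The operator $\Delta_n$ preserves cell functions and acts on them by
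$$L_nu(Q)=\frac n{n_Q}\sum_{Q'}\hat\kappa(Q,Q')(u(Q)-u(Q')).$$
Write $g_n(x,y)=\Gamma_{K_n}(\Phi_nx,\Phi_ny)$. By B.2, every mean-zero cell function $f$ satisfies
$$L_n^{-1}f=\int g_n(\cdot,y)f(y)\,d\mu_n(y)+\text{constant}. \tag{5}$$

Define the symmetric kernel $G_n(\cdot,y)=\Delta_n^{-s}(n\mathbf 1_y-1)$, where inverses act on mean-zero functions. Let $f_y$ be the projection of $n\mathbf 1_y-1$ onto the cell functions, so that $\|f_y\|_1\le2$. On the orthogonal complement of the cell functions, (4) gives $\Delta_n\ge n^2$. Since $\|\cdot\|_\infty\le\sqrt n\|\cdot\|_2$,
$$\|G_n(\cdot,y)-L_n^{-s}f_y\|_\infty\le n^{1-2s}. \tag{6}$$
By Lagrange multipliers, the constrained minimizer of $\mathcal E_n^{(s)}$ is determined by the linear system
$$u_n=c_0+\sum_{i=1}^Nc_iG_n(\cdot,z_{n,i}),\qquad\sum_{i=1}^Nc_i=0,\qquad u_n(z_{n,i})=\ell_i. \tag{7}$$

### 4.2 Heat Kernel Estimates

**Lemma 4.2.** *Estimates on the cycle.* Let $0<\alpha<\beta$. For $t\in(0,1]$, let $k$ be the largest integer with $k\le K$ and $t\le\tau^k$. Let $I_x$ be the level-$k$ interval containing $x$, and let $j(x,y)$ be the number of steps between $I_x$ and $I_y$. For $x,x',y\in V_K$,
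$$h_t^K(x,y)\le\frac{Ce^{-cj(x,y)}}{\nu(I_y)},\qquad h_t^K(y,y)\ge\frac c{\nu(I_y)}, \tag{8}$$
$$|h_t^K(x,y)-h_t^K(x',y)|\le CM^{k\alpha/\beta}|x-x'|^\alpha\,\frac{e^{-cj(x,y)}+e^{-cj(x',y)}}{\nu(I_y)}. \tag{9}$$
For $t\ge1$,
$$|h_t^K-1|\le Ce^{-t},\qquad|h_t^K(x,y)-h_t^K(x',y)|\le Ce^{-t}|x-x'|^\alpha. \tag{10}$$

*Proof.* We omit the index $K$.

*Step 1: an $L^2$ bound.* We claim that
$$\|h_{t'}(x,\cdot)\|_{L^2(\nu)}\le C\nu(I_x)^{-1/2}\qquad\text{for }t/4\le t'\le t. \tag{11}$$
If $k=K$, this follows from contractivity in $L^2(\nu)$. Otherwise $t>\tau^{k+1}$. Comparing $u(x)$ with its mean over $I_x$ gives
$$|u(x)|\le\nu(I_x)^{-1/2}\|u\|_{L^2(\nu)}+r(I_x)^{1/2}\mathcal D(u)^{1/2}.$$
For $u=e^{-t'A}f$ we have $\mathcal D(u)\le\|f\|_{L^2(\nu)}^2/t'$. Now (3) and duality give (11).

*Step 2: a tail bound.* Lift the chain $X$ with generator $-A$ to the line, and start it at $x$. Set $\Psi=1$ at $x$ and its two neighbours. Extend $\Psi$ outwards by requiring $-A\Psi=\tau^{-k}\Psi$ away from $x$.

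The current along an edge is the increment of the function divided by the resistance. The outward current of $\Psi$ starts at zero and increases by $\tau^{-k}\nu(v)\Psi(v)$ at each vertex $v\ne x$. In particular, $\Psi$ is nondecreasing outwards.

Let $I_1,I_2,\dots$ be the successive level-$k$ intervals on one side of $I_x$, and let $\Psi_i=\min_{I_i}\Psi$. Beyond $I_i$ the current is at least $\tau^{-k}\nu(I_i)\Psi_i$. By (3) and Lemma 4.1,
$$\Psi_{i+2}\ge\big(1+\tau^{-k}\nu(I_i)r(I_{i+1})\big)\Psi_i\ge(1+c)\Psi_i.$$
The process $e^{-t'\tau^{-k}}\Psi(X_{t'})$ is a nonnegative local supermartingale, so $\mathbb E_x\Psi(X_{t'})\le e$ for $t'\le t$. Hence
$$\mathbb P_x\big(j(x,X_{t'})\ge i\big)\le Ce^{-ci}\qquad\text{for }t'\le t. \tag{12}$$

*Step 3: proof of (8).* Write $h_t(x,y)=\sum_zh_{t/2}(x,z)h_{t/2}(z,y)\nu(z)$ and $j=j(x,y)$. Each $z$ is $i\ge j/2$ steps from at least one of $x$ and $y$. Use (12) for the factor containing that point. By (11), the semigroup property and Lemma 4.1, the other factor is at most $C(1+i)/\nu(I_y)$. Summing over $i\ge j/2$ gives the upper bound.

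By (12), at least half the mass of $h_{t/2}(y,\cdot)$ lies within a bounded number of steps of $y$. This set has measure at most $C\nu(I_y)$. Cauchy–Schwarz then gives the lower bound for $h_t(y,y)=\|h_{t/2}(y,\cdot)\|_{L^2(\nu)}^2$.

*Step 4: proof of (9).* If $|x-x'|\ge\sigma^k$, then (9) follows from (8). Suppose $0<|x-x'|<\sigma^k$. Then $k<K$, and the short arc from $x$ to $x'$ lies in the union $\tilde I$ of $I_x$ and its neighbours. For $u=h_t(\cdot,y)$, the spectral theorem and (11) give
$$\|Au\|_{L^2(\nu)}\le C\tau^{-k}\nu(I_y)^{-1/2},\qquad\mathcal D(u)\le C\tau^{-k}\nu(I_y)^{-1}.$$
The edges in $\tilde I$ have total resistance at least $r(I_x)$. So one of them carries a current of modulus at most $(\mathcal D(u)/r(I_x))^{1/2}$. Any two currents in $\tilde I$ differ by at most
$$\sum_{v\in\tilde I}|Au(v)|\nu(v)\le C\nu(I_x)^{1/2}\|Au\|_{L^2(\nu)}.$$
By (3), all these currents are bounded by $Cr(I_x)^{-1}(\nu(I_x)\nu(I_y))^{-1/2}$. Lemma 4.1 now yields
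$$|u(x)-u(x')|\le CM^k|x-x'|^\beta\,\frac{1+j(x,y)}{\nu(I_y)}.$$
Take the geometric mean of this bound and the one from (8), with weights $\alpha/\beta$ and $1-\alpha/\beta$. This proves (9).

*Step 5: large times.* The total resistance is one, so $(\operatorname{osc}u)^2\le\mathcal D(u)$ and the spectral gap is at least one. Together with (8) and (9) at time $1/2$, this gives (10). ∎

**Lemma 4.3.** *Convergence of heat kernels.* For each $t>0$, the kernels $h_t^K$ converge uniformly to a continuous positive semidefinite kernel $h_t^\infty$. The bounds (8) and (10) hold on $\mathbb T$ with $K=\infty$.

*Proof.* The effective resistance between two vertices of the cycle is $R_K=r(S)(1-r(S))$, where $S$ is an arc joining them. As step functions, the $R_K$ converge uniformly.

Let $A_K^+$ be the operator on $L^2(\nu)$ that inverts $A_K$ on mean-zero step functions and vanishes on their orthogonal complement. Its kernel is $-R_K/2$, centred in both variables, so $A_K^+$ converges in norm. Now $h_t^K-1$ is the kernel of $\chi(A_K^+)$, where $\chi(z)=e^{-t/z}$ and $\chi(0)=0$. Since $\chi$ is continuous, these operators also converge. Lemma 4.2 and Arzelà–Ascoli upgrade this to uniform convergence of the kernels. ∎

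Define $H_t^\infty$ and $\Gamma_\infty$ from $h_t^\infty$ as before. Let $Q_k(z)$ be the level-$k$ cell containing $z$. Call $z$ *non-polar* if $\Gamma_\infty(z,z)<\infty$. By (8), this is equivalent to
$$\sum_k\frac{\tau^k}{\nu(Q_k(z))}<\infty. \tag{13}$$

**Lemma 4.4.** *The limiting Green function.*

1. $\Gamma_\infty$ is lower semicontinuous, and is finite and continuous off the diagonal.
2. If $z$ is non-polar, then $\Gamma_\infty(z,\cdot)$ is continuous and $\Gamma_K(z,\cdot)\to\Gamma_\infty(z,\cdot)$ uniformly.
3. If the $z_i$ are distinct and non-polar, and the $c_i$ sum to zero but do not all vanish, then $\sum_{i,j}c_ic_j\Gamma_\infty(z_i,z_j)>0$.

*Proof.* Times $t\ge1$ are controlled by (10), and lower semicontinuity follows from Fatou's lemma. If $x$ and $y$ differ by at least $\delta$ in some coordinate, then (3) and (8) give
$$H_t^\infty(x,y)\le C(2M)^{mk}\exp\big(-c\delta(1-M\sigma)^{-k}\big). \tag{14}$$
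The right side tends to zero as $t\to0$. This proves the first assertion.

For $t\le1$ and all $K$, (8) gives $\sup_yH_t^K(z,y)\le CH_t^\infty(z,z)$. The second assertion follows by dominated convergence.

The sum in the third assertion is the time integral of $\sum c_ic_jH_t^\infty(z_i,z_j)\ge0$. For small $t$ this integrand is positive, by (14) and the bound $H_t^\infty(z,z)\ge c$. ∎

### 4.3 Discrete Regularity

For a cell function $u$, let $[u]$ be its $\alpha$-Hölder seminorm as a function of the centres of the occupied cells.

**Proposition 4.5.** *Regularity of the Green kernels.* Assume E. Let $0<\alpha<\beta<1$ and $a,b\in(0,1)$ satisfy
$$\theta ma>\beta(m-2),\qquad\theta mb>\beta(m-2)+\alpha,\qquad s>1+\frac b{1-a}. \tag{15}$$
Let $M$ be large enough in terms of these parameters. Then the spectral gap of $L_n$ is bounded below, the $G_n$ are uniformly bounded, and
$$|G_n(x,y)-G_n(x',y)|\le C|\Phi(x)-\Phi(x')|^\alpha+o(1) \tag{16}$$
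uniformly in $x,x',y\in\Omega_n$.

*Proof.* Let $x,x'$ be grid points, let $t\le1$, and write $H_t=H_t^{K_n}$. Summing over level-$k$ cells and using E and (8),
$$\|H_t(x,\Phi_n\cdot)\|_{1/a}\le\sum_Q\Big(\frac{n_Q}n\Big)^a\sup_QH_t(x,\cdot)\le C\max_Q\frac{|Q|^{\theta a}}{\nu(Q)}\le C\big(2M^{(1-\theta a/\beta)_+}\big)^{mk}.$$
For differences, change one coordinate at a time and use (9). This gives the same bound with $b$ in place of $a$ and an extra factor $M^{k\alpha/\beta}|x-x'|^\alpha$. By (15) and $\alpha<\beta$,
$$m(1-\theta a/\beta)_+<2,\qquad m(1-\theta b/\beta)_++\alpha/\beta<2.$$
Also $\tau\le M^{-2}$ and $\tau^{-k}\le1/t$. Hence, for large $M$, there is $\zeta\in(0,1)$ such that
$$\|H_t(x,\Phi_n\cdot)\|_{1/a}\le Ct^{-\zeta},\qquad\|H_t(x,\Phi_n\cdot)-H_t(x',\Phi_n\cdot)\|_{1/b}\le Ct^{-\zeta}|x-x'|^\alpha. \tag{17}$$
Integrate in time, using (10) for $t\ge1$. By (5) and Hölder's inequality, mean-zero cell functions satisfy
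$$\|u\|_\infty\le C\|L_nu\|_{1/(1-a)},\qquad[u]\le C\|L_nu\|_{1/(1-b)}. \tag{18}$$
Applied to an eigenfunction, the first inequality bounds the spectral gap below.

Let $P_t=e^{-tL_n}$, and let $f$ be a mean-zero cell function with $\|f\|_1\le1$. By (18), B.1 and interpolation,
$$\|P_tf\|_\infty\le Ct^{-1}\|P_{t/2}f\|_{1/(1-a)}\le Ct^{-1}\|P_{t/2}f\|_\infty^a.$$
The finite quantity $S=\sup_{t>0}t^{1/(1-a)}\|P_tf\|_\infty$ therefore satisfies $S\le CS^a$, so $S\le C$. In the same way, the second inequality in (18) gives
$$[P_tf]\le Ct^{-1}\|P_{t/2}f\|_\infty^b\le Ct^{-1-b/(1-a)}.$$
For $t\ge1$, the spectral gap improves this to $[P_tf]\le C\|P_{t-1/2}f\|_2\le Ce^{-ct}$.

The operator $L_n^{-s}$ is a constant multiple of $\int_0^\infty t^{s-1}P_t\,dt$. The last condition in (15) thus gives $[L_n^{-s}f]\le C$. Now (16) follows from (6), because the cell diameters tend to zero. Boundedness follows because $G_n(\cdot,y)$ has mean zero. ∎

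### 4.4 Well-Posed Case

**Proposition 4.6.** *Consistency.* Assume S.1 or S.2, and the hypotheses of Proposition 4.5. Then $\mathcal E_n^{(s)}$ is consistent on the graphs (4). Each limit minimizer satisfies $|u(x)-u(x')|\le C_u|\Phi(x)-\Phi(x')|^\alpha$.

*Proof. Step 1: the limit operator.* Put $g(x,y)=\Gamma_\infty(\Phi x,\Phi y)$. Let $\Pi_n$ and $\Pi$ subtract the means with respect to $\mu_n$ and $\mu$. Define
$$T_n\varphi=\Pi_n\int g_n(\cdot,y)\Pi_n\varphi(y)\,d\mu_n(y),\qquad T\varphi=\Pi\int g(\cdot,y)\Pi\varphi(y)\,d\mu(y).$$
By (5), $T_n$ equals $L_n^{-1}$ on mean-zero cell functions and vanishes on their orthogonal complement.

Split the time integral defining $g_n$ at $\delta$. By (17), the part below $\delta$ has $L^1(\mu_n)$ norm at most $C\delta^{1-\zeta}$ in $y$, uniformly in $x$. Passing to the limit in (17) at fixed $t$ gives the same bound for $g$ and $\mu$. By Lemma 4.3 and dominated convergence, the part above $\delta$ converges uniformly to the corresponding part of $g$, which is continuous.

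It follows that $T$ preserves $C(\Omega)$, and that $T_n\varphi_n\to T\varphi$ uniformly whenever $\varphi_n\to\varphi$ uniformly. By Schur's test, $T$ is a norm limit on $L^2(\mu)$ of operators with continuous symmetric kernels. So it is compact and self-adjoint, and it is nonnegative because the $T_n$ are. Approximating $z^s$ by polynomials on a bounded interval gives
$$\langle\psi,T_n^s\varphi\rangle_{L^2(\mu_n)}\to\langle\psi,T^s\varphi\rangle_{L^2(\mu)}\qquad\text{for }\varphi,\psi\in C(\Omega).$$
With (6), (16) and Arzelà–Ascoli, this shows that $G_n$ converges uniformly to a continuous kernel $G$ of $T^s$.

*Step 2: the labels remain independent.* We claim that $\sum c_ic_jG(z_i,z_j)>0$ whenever the $z_i$ are distinct and the $c_i$ are nonzero with sum zero. Suppose instead that the sum vanishes.

Choose vertices $z_{n,i}\to z_i$ and put $\xi_n=\sum c_if_{z_{n,i}}$. Then $\|\xi_n\|_1\le C$ and $\|L_n^{-s/2}\xi_n\|_2\to0$. For every $t>0$, the spectral gap gives
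$$\|L_n^{-1}\xi_n\|_1\le\int_0^t\|P_{t'}\xi_n\|_1\,dt'+\|L_n^{-1}P_t\xi_n\|_2\le Ct+C_t\|L_n^{-s/2}\xi_n\|_2.$$
Hence $\|L_n^{-1}\xi_n\|_1\to0$. Put $U=\sum c_ig(z_i,\cdot)\in L^1(\mu)$. For continuous $\varphi$,
$$\int U\,\Pi\varphi\,d\mu=\sum c_iT\varphi(z_i)=\lim_n\langle\varphi,L_n^{-1}\xi_n\rangle_{L^2(\mu_n)}=0.$$
So $U$ is constant $\mu$-almost everywhere. By Lemma 4.4(1) and full support, it is constant on $\Omega\setminus\{z_1,\dots,z_N\}$.

Therefore $g(z_i,y)$ stays bounded as $y\to z_i$. Since $\Omega$ has no isolated points, lower semicontinuity shows that each $\Phi(z_i)$ is non-polar. By Lemma 4.4(2), $U$ is constant on all of $\Omega$. Then $\sum c_iU(z_i)=0$, contradicting Lemma 4.4(3).

*Step 3: the minimizers.* By Step 2, the limit of the linear system (7) is invertible. Thus the coefficients converge, and $u_n$ converges uniformly to
$$u=c_0+\sum_{i=1}^Nc_iG(\cdot,z_i),\qquad\sum_{i=1}^Nc_i=0,\qquad u(z_i)=\ell_i.$$
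The Hölder bound follows from (16).

Let $(\lambda_k^{-1},\psi_k)$ be the orthonormal eigenpairs of $T$ with nonzero eigenvalue. Define
$$\mathcal E_\infty^{(s)}\Big(v_0+\sum_kv_k\psi_k\Big)=\sum_k\lambda_k^sv_k^2.$$
By Mercer's theorem, the functions of finite energy are continuous, and $G$ is the reproducing kernel for those of mean zero. Hence $u$ is energy-orthogonal to every finite-energy function that vanishes at the $z_i$. It is therefore the unique constrained minimizer of $\mathcal E_\infty^{(s)}$. ∎

### 4.5 Ill-Posed Case

From now on the graph sequence is arbitrary. Let $|\cdot|_n$ be $(\mathcal E_n^{(s)})^{1/2}$ or $(\mathcal J_n^{(p)})^{1/p}$, and define
$$\mathsf d_n(y,z)=\sup\{u(z)-u(y):|u|_n\le1\}.$$
Multiplying the weights by a constant does not change the minimizers, so we normalize $\max\mathsf d_n=1$. Let $u_n^{y,z}$ be the minimizer with values $0$ at $y$ and $1$ at $z$. Then $|u_n^{y,z}|_n=1/\mathsf d_n(y,z)$.

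Definition 3.1 says nothing about the size of the energies. The next lemma extracts that information.

**Lemma 4.7.** *The limiting metric.* Assume S.1 or S.2, and suppose that the energy is well-posed. Along a subsequence, $\mathsf d_n$ converges uniformly to a continuous metric $\mathsf d$ on $\Omega$. Along the same subsequence, each $u_n^{x_i,x_j}$ has bounded energy and converges uniformly, and the limits separate points.

*Proof.* We first show that, along any subsequence of indices,
$$y_n,y_n'\to y,\quad z_n\to z\ne y\quad\Longrightarrow\quad\frac{\mathsf d_n(y_n,y_n')}{\mathsf d_n(y_n,z_n)}\to0. \tag{19}$$
Let $e_n=\delta_{z_n}-\delta_{y_n}$ and $e_n'=\delta_{z_n}-\delta_{y_n'}$, and let $|\cdot|_*$ be the norm dual to $|\cdot|_n$. Well-posedness gives $u_n^{y_n,z_n}(y_n')\to0$ and $u_n^{y_n',z_n}(y_n)\to0$. Testing against these two functions yields
$$|e_n'|_*/|e_n|_*\to1,\qquad|e_n+e_n'|_*/|e_n|_*\to2.$$
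Functions modulo constants, with the norm $|\cdot|_n$, embed isometrically in $\ell^p$ (in $\ell^2$ for $\mathcal E_n^{(s)}$). The dual spaces are quotients of $\ell^{p/(p-1)}$, so they are uniformly convex with a modulus independent of $n$. Hence $|e_n-e_n'|_*/|e_n|_*\to0$, which is (19).

By (19), the triangle inequality and Arzelà–Ascoli, a subsequence of $\mathsf d_n$ converges to a continuous pseudometric $\mathsf d$ with maximum one.

Suppose $\mathsf d(y,z)=0$ with $y\ne z$. Then $\mathsf d(y,\cdot)$ vanishes near $y$, since otherwise a diagonal choice of vertices would contradict (19). The same argument applies at every point of the closed set $\{\mathsf d(y,\cdot)=0\}$, so this set is also open. Connectedness forces $\mathsf d\equiv0$, a contradiction. Thus $\mathsf d$ is a metric, and the energies of $u_n^{x_i,x_j}$ are bounded.

Pass to a diagonal subsequence along which all these minimizers converge, with limits $u^{x_i,x_j}$. The function $v=\mathsf d(x_i,x_j)u^{x_i,x_j}$ is $1$-Lipschitz for $\mathsf d$, so
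$$v(z)-v(y)\ge\mathsf d(x_i,x_j)-\mathsf d(y,x_i)-\mathsf d(z,x_j).$$
For $y\ne z$, this is positive when $x_i$ is close to $y$ and $x_j$ is close to $z$. ∎

We extend (1) to vector-valued functions using the Euclidean norm. For compactly supported Lipschitz $\phi:\mathbb R^d\to\mathbb R$, one has $\|\phi(\cdot+h)-\phi\|_{L^p}\le|h|\|\nabla\phi\|_{L^p}$. Applying this on each edge gives, for every $F_n:\Omega_n\to\mathbb R^d$,
$$\int_{\mathbb R^d}\mathcal J_n^{(p)}\big(\phi(F_n-\xi)\big)\,d\xi\le\|\nabla\phi\|_{L^p}^p\,\mathcal J_n^{(p)}(F_n). \tag{20}$$
For small $\delta$, let $\phi_\delta$ be a Lipschitz cutoff with values in $[0,1]$, equal to one on $B(0,\delta)$ and zero outside $B(0,\sqrt\delta)$. A linear cutoff between radii $\delta$ and $2\delta$, or a logarithmic one if $p=d$, gives
$$\|\nabla\phi_\delta\|_{L^p}^p\le\begin{cases}C\delta^{d-p},&1<p<d,\\C|\log\delta|^{1-d},&p=d.\end{cases} \tag{21}$$

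**Proposition 4.8.** *First-order energies.* Assume S.1 and $1<p\le d$. Then $\mathcal J_n^{(p)}$ is not well-posed.

*Proof.* Suppose that it is. By Lemma 4.7, Stone–Weierstrass and B.3, there is a map $F:\Omega\to\mathbb R^d$, polynomial in finitely many $u^{x_i,x_j}$, whose image contains a ball $B$. Let $F_n$ be the same polynomial in the discrete minimizers. Then $F_n\to F$ uniformly. Polynomials are Lipschitz on bounded sets, so $\mathcal J_n^{(p)}(F_n)\le C$.

For small $\delta$ and every $\xi\in B$, the function $\phi_\delta(F-\xi)$ takes both values $0$ and $1$. Since $\mathsf d_n\le1$,
$$\liminf_n\mathcal J_n^{(p)}\big(\phi_\delta(F_n-\xi)\big)\ge1.$$
Fatou's lemma and (20) give $|B|\le C\|\nabla\phi_\delta\|_{L^p}^p$. This contradicts (21) as $\delta\to0$. ∎

### 4.6 Bounds on the Regularity of Minimizers

**Proposition 4.9.** *Necessary conditions for regularity.* Assume S.2, and let $\mathcal E_n^{(s)}$ be well-posed with $s>1$.

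1. If all limit minimizers lie in $C^{0,\alpha}(\Omega)$, with $0<\alpha\le1$, then $\alpha(1+s(d-2))\le d(s-1)$.
2. If all limit minimizers are locally Lipschitz away from their labelled points, then $s>d/2$.

*Proof.* In the second case put $\alpha=1$. We work along the subsequence of Lemma 4.7.

*Step 1: the modulus of $\mathsf d$.* The energy is quadratic, so $u_n^{y,z}$ is a multiple of the Riesz representative of $\delta_z-\delta_y$, plus a constant. Polarization shows that, for vertices converging to any $y\ne z$, these minimizers converge uniformly to
$$u^{y,z}(x)=\frac{\mathsf d(x,y)^2+\mathsf d(y,z)^2-\mathsf d(x,z)^2}{2\mathsf d(y,z)^2}. \tag{22}$$

In the first case, the Hölder seminorm of $u^{y,z}$ is finite and lower semicontinuous in $(y,z)$. By Baire's theorem it is bounded on $O\times O'$, for some disjoint small balls $O$ and $O'$. Fix $z\in O'$. For $x,y\in O$, (22) gives
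$$\mathsf d(x,y)^2=\mathsf d(y,z)^2u^{y,z}(x)+\mathsf d(x,z)^2u^{x,z}(y)\le C|x-y|^\alpha.$$
In the second case let $O$ be any small ball. Put
$$\omega(t)=\sup\{\mathsf d(x,y):x,y\in O,\ |x-y|\le4t\}.$$
Then $\omega(t)\le Ct^{\alpha/2}$ in the first case, and $\omega(t)\to0$ as $t\to0$ in the second.

*Step 2: Hölder coordinates.* Let $\chi$ be Lipschitz, equal to zero on $(-\infty,1/3]$ and to one on $[2/3,\infty)$. The functions $\chi\circ u^{y,z}$ separate points. They are constant near their labelled points, so in both cases they lie in $C^{0,\alpha}(\Omega)$. Their discrete versions have bounded $\mathcal E_n^{(1)}$, because $\mathcal E_n^{(1)}(u)\le\|u\|_2^2+\mathcal E_n^{(s)}(u)$.

Identify $O$ with $B(0,2t_0)\subset\mathbb R^d$. By Stone–Weierstrass, some polynomial map $F$ in these functions satisfies $|F(x)-x|<t_0/2$ for $|x|\le t_0$. By Brouwer's theorem, the image of that closed ball contains $B=B(0,t_0/2)$. The map $F$ is $\alpha$-Hölder, and it is a uniform limit of maps $F_n$ with $\mathcal J_n^{(2)}(F_n)\le C$.

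*Step 3: a plateau of small energy.* For $\xi\in B$, put
$$v_n=\phi_\delta(F_n-\xi),\qquad v=\phi_\delta(F-\xi),\qquad E=\liminf_n\mathcal E_n^{(1)}(v_n).$$
By (20) and Fatou's lemma, $\int_BE\,d\xi\le C\|\nabla\phi_\delta\|_{L^2}^2$. By Fubini, $\int_B\int v\,d\mu\,d\xi\le C\delta^{d/2}$. Markov's inequality gives a single $\xi\in B$ for which
$$E\le C\|\nabla\phi_\delta\|_{L^2}^2,\qquad\int v\,d\mu\le C\delta^{d/2}.$$
Choose $|x|\le t_0$ with $F(x)=\xi$, and let $\bar v(t)$ be the $\mu$-average of $v$ over $B(x,t)$. Hölder continuity gives $\bar v(t)=1$ for $t\le c\delta^{1/\alpha}$. On the other hand, $\bar v(t_0)\le1/2$ for small $\delta$.

*Step 4: comparison of averages.* Split $v_n=v_n'+v_n''$ into the spectral parts with eigenvalues at most $\Lambda$ and greater than $\Lambda$. Then
$$\mathcal E_n^{(s)}(v_n')\le\Lambda^{s-1}\mathcal E_n^{(1)}(v_n),\qquad\|v_n''\|_2^2\le\Lambda^{-1}\mathcal E_n^{(1)}(v_n).$$
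Fix $t\le t_0/2$. Bound the oscillation of $v_n'$ on $B(x,2t)$ using $\mathsf d_n$, and the averages of $v_n''$ using Cauchy–Schwarz. Since $\mu(B(x,t))\ge ct^d$, letting $n\to\infty$ gives
$$|\bar v(t)-\bar v(2t)|\le CE^{1/2}\big(\omega(t)\Lambda^{(s-1)/2}+t^{-d/2}\Lambda^{-1/2}\big).$$
Choose $\Lambda^{s/2}=t^{-d/2}/\omega(t)$. Sum over $t_j=2^{-j}t_0$, up to the first index $J$ with $t_J\le c\delta^{1/\alpha}$. By Step 3,
$$1\le C\|\nabla\phi_\delta\|_{L^2}\sum_{j=1}^J\omega(t_j)^{1/s}\,t_j^{-d(s-1)/(2s)}, \tag{23}$$
with $C$ independent of $\delta$.

*Step 5: conclusion.* In the first case the summands are at most $Ct_j^{-\gamma/2}$, where $\gamma=(d(s-1)-\alpha)/s$. Suppose $\gamma<\alpha(d-2)$.

- If $d=2$, the sum is bounded and $\|\nabla\phi_\delta\|_{L^2}\to0$.
- If $d\ge3$, the right side of (23) is at most $C|\log\delta|\,\delta^{(d-2-\gamma_+/\alpha)/2}\to0$.

Both contradict (23). Hence $\gamma\ge\alpha(d-2)$, which is the first assertion.

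In the second case, suppose $s\le d/2$. Then $d\ge3$ and $d(s-1)/s\le d-2$. Since $\omega(t)\to0$ and $s>1$, the sum in (23) is $o(\delta^{-(d-2)/2})$. By (21), this is again a contradiction. ∎

### 4.7 Proofs of Theorems 3.2, 3.3 and 3.4

*Proof of Theorem 3.2.*

**Well-posed case.** Let $F_l$ and $F_{n,l}$ be the distribution functions of the $l$-th marginals of $\mu$ and $\mu_n$. Put
$$\Phi_n(x)=\tfrac12\big(F_{n,l}(x^l)\big)_{l=1}^m,\qquad\Phi(x)=\tfrac12\big(F_l(x^l)\big)_{l=1}^m. \tag{24}$$
The points $\Phi_n(x_i)$ depend only on ranks. By Glivenko–Cantelli, $\Phi_n\to\Phi$ uniformly. Since $\Omega$ is compact and connected, the support of each marginal is an interval, on which $F_l$ is continuous and strictly increasing. Thus $\Phi$ is a continuous injection.

Almost surely there are no ties. A cell of level at most $K_n$ has sides $|I_l|\ge1/n$, so
$$n_Q/n\le2\min_l|I_l|+1/n\le3|Q|^{1/m}.$$
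Hence E holds with $\theta=1/m$. Choose $a=b\in(0,1-1/s)$, $\beta=a/m$ and $\alpha=\beta/2$. These satisfy (15), and Proposition 4.6 proves part 1.

**Ill-posed case.** Proposition 4.8 gives part 3, and part 2 for $s=1$. For $0<s<1$, the matrix $\Delta_n^s$ is a positive multiple of
$$\int_0^\infty(\mathrm{Id}-e^{-t\Delta_n})\,t^{-1-s}\,dt.$$
It is symmetric, with zero row sums and negative off-diagonal entries. So it is itself the Laplacian of a connected graph, and the case $s=1$ applies. ∎

*Proof of Theorem 3.3.* Parts 2 and 3 are Proposition 4.9.

For part 1, take $m=d$ and $\Phi_n=\Phi=\mathrm{Id}$. Each level-$K_n$ cell has volume at least $n^{-1/4}$. By Chernoff's inequality and Borel–Cantelli, almost surely $c|Q|\le n_Q/n\le C|Q|$ for all such cells and all large $n$. Thus E holds with $\theta=1$. Every cell is occupied, so $\hat\kappa=\kappa$. Edges then join only equal or adjacent cells, and their lengths tend to zero.

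As $\beta\downarrow\alpha$, the first two conditions in (15) allow $a\to\alpha(d-2)/d$ and $b\to\alpha(d-1)/d$. In this limit
$$1+\frac b{1-a}\longrightarrow\frac{d+\alpha}{d-\alpha(d-2)},$$
which is less than $s$ because $\alpha<\alpha^*$. So (15) can be satisfied, and Proposition 4.6 applies. ∎

*Proof of Theorem 3.4.* Use (4) and (24) with $\beta=1/2$ and $M=2^{m+1}$. Fix $i$ and put $z=\Phi(x_i)$. Each coordinate of $z$ is uniform on $[0,1/2]$.

Under Lebesgue measure on $\mathbb T$, the letters of an address are independent, and each is light with probability $1/M$. Applying the law of large numbers in each coordinate gives, almost surely,
$$\nu(Q_k(z))^{-1/k}\to(2M^{1/M})^m\le4^m<1/\tau.$$
By (13), $z$ is non-polar.

By the Dvoretzky–Kiefer–Wolfowitz inequality [19], almost surely each coordinate of $\Phi_n-\Phi$ is bounded by $n^{-1/4}\le M^{-2K_n}$ for large $n$. The probability that some coordinate of $z$ lies within $M^{-2K}$ of a level-$K$ endpoint is at most $C(M+1)^KM^{-2K}$, which is summable in $K$. Hence $\Phi_n(x_i)$ and $z$ eventually lie in the same level-$K_n$ cell. By Lemma 4.4(2), $g_n(x_i,\cdot)$ converges uniformly to the continuous function $\Gamma_\infty(\Phi x_i,\Phi\,\cdot)$. Almost surely this holds for all $i$.

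By (5) and (6) with $s=1$, we may replace $G_n$ in (7) by $g_n+O(1/n)$, absorbing a constant into $c_0$. The limiting linear system is invertible by Lemma 4.4(3). Its coefficients therefore converge, and $u_n$ converges uniformly to a continuous function that attains the labels. ∎
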